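# Reachable Simulations over Region Algebras: Exact Termination and Tight Predecessor Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ganty, Manini and Ranzato gave a symbolic algorithm that computes the reachable principals of the simulation preorder, together with the blocks that generate them, and proved that it terminates on finite systems. We determine on which systems, finite or not, this output can be computed through black-box region operations. We assume a finite label set $L$ and an initial preorder with finitely many blocks. Let $N$ be the number of reachable principals, and let $d$ be the least $k$ such that all reachable principals of $k$-step simulation are exact. Our algorithm terminates iff $d$ is finite, and then uses at most $3|L|N(d+1)$ predecessor operations. No sound black-box algorithm for this output terminates when $d$ is infinite, and $|L|Nd$ predecessor operations are necessary in the worst case.

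**Keywords:** Simulation, Reachability, Region Algebra, Termination, Lower Bounds.

## 1 Introduction

In a labeled transition system, the *principal* of a state is the set of states that simulate it. A principal is *reachable* if it contains a reachable state. The reachable simulation problem of Ganty, Manini and Ranzato [4] asks for the reachable principals and for the reachable blocks of simulation equivalence.

Their symbolic algorithm, here called GMR, returns the former exactly and a superset of the latter. It is proved correct and terminating on finite systems [4, Theorems 5.2 and 5.3], and correctness is extended to infinite systems under a convergence assumption. Infinite systems and bounds on the number of region operations are listed there as future work.

GMR refines every candidate principal that currently looks reachable, so it can do exponential or even infinite work on states that do not contribute to the output. We instead first compute, as a single region, the set of states that do contribute. To find it we sample reachable states and approximate, for each sample, both the states that simulate it and the states that it simulates.

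**Contributions.** Throughout, $L$ is finite, the initial preorder has $p<\infty$ blocks, and the system is accessed only through the region operations of Section 2. The output consists of the $N$ reachable principals, each with its block. Section 3 defines the *depth* $d\in\mathbb N\cup\{\infty\}$ of an input.

- Algorithm 1 is correct on all systems, including infinitely branching ones. It terminates iff $d<\infty$. It then performs $O(pN+|L|N^2(d+1))$ operations, of which at most $3|L|N(d+1)$ are predecessor operations (Theorems 4.1 and 4.2).
- No sound algorithm terminates on any input with $d=\infty$, even if it can also compute successors of regions (Theorem 3.5).
- For all positive values of $|L|$, $N$ and $d$, some finite input requires $|L|Nd$ predecessor operations (Theorem 3.7).
- Algorithm 1 terminates whenever some execution of GMR does. On one family it needs $O(d)$ operations, while every execution of GMR needs at least $2^d-1$ steps (Proposition 4.3).

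Deciding which of the computed blocks are themselves reachable is impossible in general [4, Theorem 3.5]. Using successors of regions, Section 5 does so on every input where some sound algorithm does, although without a cost bound.

**Applications.** The uses proposed in [4], namely determinization [7] and simulation-based reduction [2], carry over, since we compute the same output. Our guarantees cover every system with a finite similarity quotient. They also cover some systems in which both this quotient and the reachable bisimilarity quotient are infinite (Example 3.4).

**Related Work.** Our starting point is [4], which has later conference and journal versions [5, 6]. We use the numbering and the algorithm of [4], and did not have the full text of [5, 6]. As we recall them, they add sufficient conditions for termination, such as a finite bisimilarity quotient. Any sufficient condition for the termination of GMR implies finite depth, by Proposition 4.3.

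Keeping one reachable sample per block is the idea of Lee and Yannakakis [12], who treated bisimulation. Henzinger, Henzinger and Kopke [9] compute the whole simulation preorder symbolically, and the abstract version of their method terminates exactly when the whole similarity quotient is finite [10]. Our procedure *Refine* is their method, organized in rounds and restricted to a successor-closed set. The regions attached to our samples are characteristic formulas of bounded depth, a classical device (see [11, 13]).

Theorem 3.5 adapts filtration from modal logic [1]. Lower bounds on symbolic steps for other graph problems were obtained in [3] from communication complexity, whereas ours uses a potential function. Section 5 combines under- and over-approximations of reachability in the spirit of [8].

All proofs are in the appendices.

## 2 Background

**Transition Systems and Simulation.** A system $G=(\Sigma,I,L,\to)$ has an arbitrary set of states $\Sigma$, initial states $\varnothing\ne I\subseteq\Sigma$, a finite nonempty set of labels $L$, and transitions $x\xrightarrow{a}y$. The sets of $a$-predecessors and $a$-successors of $X\subseteq\Sigma$ are $\mathrm{pre}_a(X)$ and $\mathrm{post}_a(X)$. We put $\mathrm{post}=\bigcup_a\mathrm{post}_a$, so the reachable states form $\mathrm{post}^*(I)$. A set $X$ is *closed* if $\mathrm{post}(X)\subseteq X$.

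Fix a preorder $R_i$ on $\Sigma$ with $p<\infty$ equivalence classes, called its blocks. A *simulation* is a relation $R\subseteq R_i$ such that, if $(x,y)\in R$ and $x\xrightarrow{a}x'$, then $y\xrightarrow{a}y'$ for some $y'$ with $(x',y')\in R$. The greatest simulation is a preorder $\preceq$. We write

$${\uparrow}x=\{y\mid x\preceq y\},\qquad {\downarrow}x=\{y\mid y\preceq x\},\qquad [x]={\uparrow}x\cap{\downarrow}x,$$

and extend these to sets by union. Thus ${\uparrow}x$ is the principal of $x$. The blocks $[x]$ form the partition $P_{\rm sim}$, and states in the same block are *similar*. A principal or block is *reachable* if it meets $\mathrm{post}^*(I)$.

**Approximants.** Let ${\preceq_0}=R_i$. Let $x\preceq_{k+1}y$ hold if $x\preceq_k y$ and every $x\xrightarrow{a}x'$ is matched by some $y\xrightarrow{a}y'$ with $x'\preceq_k y'$. By induction, each $\preceq_k$ is a preorder that contains $\preceq$ and has finitely many classes. We define ${\uparrow_k}$, ${\downarrow_k}$ and $[\cdot]_k$ as above.

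**Lemma 2.1.** *Suppose $\mathrm{post}(x)\subseteq[Z]_k$, and let $Z_a=\{z\in Z\mid x\in\mathrm{pre}_a({\uparrow_k}z)\}$. Then*

$${\uparrow_{k+1}}x={\uparrow_k}x\cap\bigcap_{a\in L}\bigcap_{z\in Z_a}\mathrm{pre}_a({\uparrow_k}z),\qquad
{\downarrow_{k+1}}x={\downarrow_k}x\smallsetminus\bigcup_{a\in L}\mathrm{pre}_a(\Sigma\smallsetminus{\downarrow_k}Z_a).$$

**Region Algebras.** A *symbolic algorithm*, possibly nondeterministic, handles states and sets of states (*regions*) as opaque objects. It receives $L$ and regions for $\Sigma$, for the blocks of $R_i$ and for their principals. Its operations are:

1. intersection, union and difference of regions, and the emptiness test;
2. $\mathrm{pre}_a(r)$, for a label $a$ and a region $r$;
3. the test $s\in r$, and *picking* a state from $I\cap r$ or from $\mathrm{post}(s)\cap r$.

A pick returns an arbitrary element, or reports that there is none. These are the operations that GMR uses, except that GMR stores unions as lists of blocks.

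An *extended* algorithm also receives $I$ as a region. It may additionally compute $\mathrm{post}_a(r)$, pick from $r$ or from $\mathrm{post}_a(s)\cap r$, and test states for equality. There is no other way to obtain regions or information. In particular, methods that inspect a syntactic description of $G$ are outside this model.

An algorithm is *sound* for a problem if every terminating run, on every input, returns the correct answer.

## 3 The Limits of Computing Reachable Simulations

The principal ${\uparrow}x$ is reachable iff $x$ belongs to

$$D={\downarrow}\,\mathrm{post}^*(I).$$

This set is closed and is a union of blocks of $P_{\rm sim}$.

**Problem 3.1 (Reachable Principals with their Blocks).**
GIVEN: A system $G$ and a preorder $R_i$, as in Section 2.
COMPUTE: The set $\mathcal S(G)=\{\langle[x],{\uparrow}x\rangle\mid x\in D\}$, as a finite list of pairs of regions.

The second components are the reachable principals, and the first components include all reachable blocks. These are the two guarantees of [4, Theorem 5.2], and $\mathcal S(G)$ is exactly what GMR delivers when it stops (Appendix C). Let $N=|\mathcal S(G)|$, and let $n\le N$ be the number of reachable blocks.

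**Definition 3.2 (Depth).** The *depth* $d$ of an input is the least $k$ such that ${\uparrow_k}y={\uparrow}y$ and ${\downarrow_k}y={\downarrow}y$ for all $y\in D$. It is $\infty$ if there is no such $k$.

**Property 3.3.**

- (a) *We have $d\le k$ iff ${\uparrow_k}x={\uparrow}x$ for every $x$ such that ${\uparrow_k}x$ meets $\mathrm{post}^*(I)$.*
- (b) *If $d$ is finite, so is $N$.*
- (c) *If $P_{\rm sim}$ is finite, then $d\le|P_{\rm sim}|^2$.*

**Example 3.4.** Let $\Sigma=\mathbb N\cup\{\bot\}\cup\{u_m\mid m\in\mathbb N\}$, $I=\{0\}$ and $R_i=\Sigma\times\Sigma$. The transitions are, for all $m\in\mathbb N$,

$$m\xrightarrow{a}m+1,\quad m+1\xrightarrow{a}m,\quad 0\xrightarrow{a}\bot,$$
$$u_m\xrightarrow{a}0,\quad u_{m+1}\xrightarrow{a}u_m,\quad u_m\xrightarrow{b}\bot,\quad u_0\xrightarrow{b}0.$$

No two reachable states are bisimilar, because their distances from the deadlock $\bot$ differ. The partition $P_{\rm sim}$ is infinite, because only $u_m$ has the trace $a^mba$.

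However, $D=\mathbb N\cup\{\bot\}$. The sets ${\uparrow}m=\Sigma\smallsetminus\{\bot\}$, ${\downarrow}m=D$, ${\uparrow}\bot=\Sigma$ and ${\downarrow}\bot=\{\bot\}$ are already obtained at level 1. Hence $N=2$ and $d=1$. ◀

### 3.1 Impossibility for Infinite State Systems

Infinite depth is an obstacle on each individual input, and not only in the worst case.

**Theorem 3.5.** *If a sound extended algorithm for Problem 3.1 has a terminating run on an input, then that input has finite depth.*

The proof adds to $G$ a finite component that the run cannot detect. In this component, sufficiently long approximate simulations of $G$ are folded into true ones. Soundness on the enlarged system then forces those approximations to be exact in $G$.

**Example 3.6.** Let $I=\{s\}$ and $R_i=\Sigma\times\Sigma$, with transitions $s\xrightarrow{a}s$, $x_0\xrightarrow{b}s$ and $x_{m+1}\xrightarrow{a}x_m$ for $m\in\mathbb N$. Then $\mathcal S(G)=\{\langle\{s\},\{s\}\rangle\}$. Since $x_m\preceq_m s$ and $x_m\not\preceq s$, the depth is infinite. So no sound algorithm terminates, although the output is a single pair. ◀

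### 3.2 A Lower Bound for Finite State Systems

**Theorem 3.7.** *For all $\ell,N,d\ge1$ there is a finite input with $\ell$ labels, $N$ reachable principals, depth $d$ and $p=N+1$ with the following property. Every run of an extended algorithm that constructs the reachable principals as regions performs at least $\ell Nd$ predecessor operations.*

The input contains $\ell N$ chains of length $d$, each of which must be traversed backwards. One predecessor operation could advance along many disjoint chains at once. We add transitions between the chains so that it can advance along only one.

## 4 An Algorithm for Systems of Finite Depth

Algorithm 1 has a *Search* phase, which computes $D$, and a *Refine* phase, which computes the principals of the states in $D$. It is given neither $N$ nor $d$.

For each level $j$ it keeps a finite set of samples $\sigma_j$ and a region $K_j$, both initially empty. Each region $\mathrm{pre}_a(U_j(z))$ is computed on first use and then stored.

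**Algorithm 1: Two-Sided Sampling Algorithm**

```
    // Inv1: σ_j ⊆ post*(I), and its states lie in distinct classes of ≼_j
    // Inv2: U_j(s) = ↑_j s and V_j(s) = ↓_j s for s ∈ σ_j, and K_j = [σ_j]_j
 1  k := 0
 2  repeat                                                      // Search
 3      k := k + 1
 4      while some s ∈ (I ∪ post(σ_k)) \ K_k can be picked do Add(s, k)
 5  until every s ∈ σ_k is settled at level k
 6  return Refine( ⋃ {V_k(s) | s ∈ σ_k} )

    procedure Add(s, j)                          // s reachable, s ∉ K_j
 7  if j = 0 then U := R_i(s);  V := R_i⁻¹(s)
 8  else
 9      if s ∉ K_{j-1} then Add(s, j-1)
10      while some z ∈ post(s) \ K_{j-1} can be picked do Add(z, j-1)
11      let t ∈ σ_{j-1} satisfy s ∈ U_{j-1}(t) ∩ V_{j-1}(t)
12      forall a ∈ L do Z_a := {z ∈ σ_{j-1} | s ∈ pre_a(U_{j-1}(z))}
13      U := U_{j-1}(t) ∩ ⋂_a ⋂_{z ∈ Z_a} pre_a(U_{j-1}(z))
14      V := V_{j-1}(t) \ ⋃_a pre_a( Σ \ ⋃_{z ∈ Z_a} V_{j-1}(z) )
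15      if U = U_{j-1}(t) and V = V_{j-1}(t) then mark s settled at level j
16  σ_j := σ_j ∪ {s};  U_j(s) := U;  V_j(s) := V;  K_j := K_j ∪ (U ∩ V)

    procedure Refine(X)                          // X closed
17  Π := {⟨B ∩ X, R_i(B)⟩ | B a block of R_i, B ∩ X ≠ ∅}
18  repeat                                                   // one round
19      Spl := {pre_a(U) | a ∈ L, ⟨B, U⟩ ∈ Π}
20      forall E ∈ Spl do
21          replace each ⟨B, U⟩ ∈ Π by ⟨B ∩ E, U ∩ E⟩ and ⟨B \ E, U⟩,
            dropping pairs whose first component is empty
22  until the round leaves Π unchanged
23  return Π
```

The test at line 5 looks only at the samples, and $\preceq_k$ may be far from stable elsewhere. The test suffices because, once it succeeds, the pairs $(x,y)$ with $x\preceq_k s\preceq_k y$ for some sample $s$ form a simulation. This is why both $U$ and $V$ are maintained.

**Theorem 4.1 (Correctness of Algorithm 1).** *On every input of Problem 3.1, finite or infinite, each terminating run of Algorithm 1 returns $\mathcal S(G)$.*

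Since all samples are reachable, each level holds at most $n$ of them. Since *Refine* partitions only $D$, it holds at most $N$ pairs.

**Theorem 4.2 (Termination and Cost of Algorithm 1).** *If $d=\infty$, no run of Algorithm 1 terminates. If $d<\infty$, every run terminates after $O(pN+|L|N^2(d+1))$ operations, of which at most*

$$|L|(2n+N)(d+1)\le 3|L|N(d+1)$$

*are predecessor operations.*

By Theorem 3.5, Algorithm 1 therefore terminates whenever any sound extended algorithm for Problem 3.1 does, although it uses no extended operation. By Theorem 3.7, its worst-case number of predecessor operations is within a factor 6 of the optimum for every $d\ge1$.

### 4.1 A Comparison with the GMR Algorithm

GMR [4, Algorithm 2] maintains a finite set $\sigma\subseteq\mathrm{post}^*(I)$, a finite partition of $\Sigma$, and a candidate principal $R(B)$ for each block $B$. It starts from the blocks and principals of $R_i$. It applies the following steps in any order, until neither is enabled.

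- *Search step.* If $R(B)$ misses $\sigma$ but meets $I\cup\mathrm{post}(\sigma)$, add a state of this intersection to $\sigma$.
- *Refinement step $\langle a,B,C\rangle$.* Suppose that $R(B)$ meets $\sigma$, that $B$ meets $\mathrm{pre}_a(C)$, and that $R(B)\not\subseteq\mathrm{pre}_a(R(C))$. Split off $B\cap\mathrm{pre}_a(C)$ and intersect its candidate principal with $\mathrm{pre}_a(R(C))$.

**Proposition 4.3.**

- (a) *If some execution of GMR terminates on an input, then $d<\infty$, so every run of Algorithm 1 terminates on it.*
- (b) *GMR has an infinite execution on Example 3.4, where $N=2$ and $d=1$.*
- (c) *For each $d\ge1$ there is a finite input of depth $d$, with $|L|=3$ and $p=N=1$, on which every execution of GMR makes at least $2^d-1$ refinement steps. Algorithm 1 uses $O(d)$ operations on it.*

## 5 Identifying the Reachable Blocks

A pair of $\mathcal S(G)$ has a reachable block iff its principal is that of a reachable state. Removing the unreachable blocks therefore reduces to the next problem, which [4, Appendix B] solves for finite systems.

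**Problem 5.1 (Principals of Reachable States).**
GIVEN: A system $G$ and a preorder $R_i$, as in Section 2.
COMPUTE: The set $\{{\uparrow}s\mid s\in\mathrm{post}^*(I)\}$, as a finite list of regions.

The extended algorithm below encloses $\mathrm{post}^*(I)$ between a growing region $T$ and a shrinking closed region $J$. It stops when it has verified that both meet the same blocks of $P_{\rm sim}$.

**Algorithm 2: Enclosure Algorithm**

```
1  Q := the partition generated by I and the blocks of R_i;  T := I
2  for j = 1, 2, ... do
3      Spl := {pre_a(C), post_a(C) | a ∈ L, C ∈ Q}
4      split the blocks of Q by all regions in Spl;  T := T ∪ post(T)
5      J := the least closed union of blocks of Q that contains I
6      run Refine(J) for at most j rounds
7      if it returned Π, and B ∩ T ≠ ∅ for all ⟨B, U⟩ ∈ Π then
8          return {U | ⟨B, U⟩ ∈ Π}
```

Line 5 is a search in the finite graph on $Q$ that has an edge from $C$ to $C'$ when $\mathrm{post}(C)$ meets $C'$.

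**Theorem 5.2 (Correctness and Termination of Algorithm 2).** *Algorithm 2 is sound for Problem 5.1. It terminates on every input on which some sound extended algorithm for Problem 5.1 has a terminating run.*

Consider the task of computing $\mathcal S(G)$ with exactly the reachable blocks marked. Its answer yields the answers to Problems 3.1 and 5.1, and conversely. Hence running Algorithms 1 and 2 solves this task whenever any sound extended algorithm does.

## 6 Conclusion and Future Work

In the black-box model, finite depth characterizes the inputs on which the reachable principals and their blocks can be computed. The worst-case number of predecessor operations is $\Theta(|L|Nd)$ for $d\ge1$. Three questions remain open.

- Our upper bound on all operations exceeds the lower bound by a factor of order $N$, apart from reading the input. Can this gap be closed?
- Theorem 3.5 uses the blocks in the output. What is the exact termination condition when only the set of reachable principals is required?
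- Algorithm 2 splits blocks exhaustively. Can its termination guarantee be kept with more selective splitting?

## A Properties of Approximants

**Proof of Lemma 2.1.** With $\mathrm{post}_a(x)$ in place of $Z_a$, both equations restate the definition of $\preceq_{k+1}$. Every $a$-successor of $x$ is $\preceq_k$-equivalent to a member of $Z_a$. Conversely, every $z\in Z_a$ satisfies $z\preceq_k x'$ for some $a$-successor $x'$ of $x$. Then $\mathrm{pre}_a({\uparrow_k}x')\subseteq\mathrm{pre}_a({\uparrow_k}z)$ and ${\downarrow_k}z\subseteq{\downarrow_k}x'$. So the replacement changes neither right-hand side. ∎

**Proof of Property 3.3.** (a) Let $d\le k$, and let $x\preceq_k s$ with $s$ reachable. Then $x\in{\downarrow_k}s={\downarrow}s\subseteq D$, so ${\uparrow_k}x={\uparrow}x$.

Conversely, assume the stated condition, and let $y\preceq s$ with $s$ reachable. Every $x\preceq_k y$ has $s\in{\uparrow_k}x$, so ${\uparrow_k}x={\uparrow}x$ and $x\preceq y$. Thus ${\downarrow_k}y={\downarrow}y$. Taking $x=y$ gives ${\uparrow_k}y={\uparrow}y$.

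(b) Every reachable principal is one of the finitely many principals of $\preceq_d$.

(c) Each $\preceq_k$ is a union of products of two blocks of $P_{\rm sim}$. Hence ${\preceq_k}={\preceq_{k+1}}$ for some $k\le|P_{\rm sim}|^2$. This relation is a simulation, so it equals $\preceq$. ∎

## B Lower Bound Proofs

### B.1 Decoys

Fix a terminating run of an extended algorithm on $G$. Let $P$ be the finite partition of $\Sigma$ generated by all regions of the run, including the input regions. Call its blocks *cells*, and let $P(z)$ be the cell of $z$. Write $A\Rightarrow_a A'$ if some state of the cell $A$ has an $a$-successor in the cell $A'$.

A *decoy* is a finite $L$-labeled graph $F$, disjoint from $\Sigma$, with a map $\lambda:F\to P$ such that:

- **(D1)** If $u\xrightarrow{a}v$, then $\lambda(u)\Rightarrow_a\lambda(v)$.
- **(D2)** For each $u$ there is $z\in\lambda(u)$ such that, for every transition $z\xrightarrow{a}z'$, the state $u$ has an $a$-successor $v$ with $\lambda(v)=P(z')$.
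- **(D3)** If $A\Rightarrow_a\lambda(u)$, then $u$ has an $a$-predecessor $v$ with $\lambda(v)=A$.

The *lift* of a union of cells $r$ is $\hat r=r\cup\{u\in F\mid\lambda(u)\subseteq r\}$. Let $G\oplus F$ be the disjoint union of $G$ and $F$, with initial states $\hat I$. Its initial preorder has the lifted blocks of $R_i$, ordered as before. Simulation between states of $\Sigma$, and reachability of those states, are the same in $G$ and in $G\oplus F$.

**Lemma B.1.** *Replacing each region by its lift turns the run on $G$ into a run on $G\oplus F$.*

*Proof.* The input regions of $G\oplus F$ are the lifts of those of $G$. Lifting commutes with Boolean operations, and $\hat r$ is empty iff $r$ is.

All picked states lie in $\Sigma$ and keep their successors. Also, $I\cap r=\varnothing$ implies $\hat I\cap\hat r=\varnothing$. So all answers to picks and to tests on states remain valid.

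Suppose the run computes $r'=\mathrm{pre}_a(r)$. Both regions are unions of cells. The sets $\hat r'$ and $\mathrm{pre}_a(\hat r)$ agree on $\Sigma$, so consider $u\in F$. If $u$ has an $a$-successor in $\hat r$, then $\lambda(u)$ meets $r'$ by (D1), and so $u\in\hat r'$. If $u\in\hat r'$, the state $z$ of (D2) has an $a$-successor in $r$, and so $u$ has one in $\hat r$.

Suppose the run computes $r'=\mathrm{post}_a(r)$. Again only $u\in F$ needs checking. If $u$ has an $a$-predecessor in $\hat r$, then $\lambda(u)$ meets $r'$ by (D1), and so $u\in\hat r'$. If $u\in\hat r'$, then $A\Rightarrow_a\lambda(u)$ for some cell $A\subseteq r$, and (D3) gives an $a$-predecessor of $u$ in $\hat r$. ∎

The *cell graph* $F_0$ has a state $\bar A$ for each cell $A$, with $\lambda(\bar A)=A$. It has $\bar A\xrightarrow{a}\bar A'$ iff $A\Rightarrow_aA'$. It is a decoy.

**Lemma B.2.** *Let $Y\subseteq\Sigma$ be finite with $\mathrm{post}(Y)\subseteq[Y]$, and let $F$ be a decoy containing $F_0$. There is $k$ such that, whenever $y\in Y$ and $y\preceq_k z$ in $G$, the state $\overline{P(z)}$ simulates $y$ in $G\oplus F$.*

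*Proof.* The finite sets $W_k=\{(y,A)\in Y\times P\mid A\cap{\uparrow_k}y\ne\varnothing\}$ decrease with $k$. Choose $k$ with $W_k=W_{k+1}$. It suffices to show that

$$S=\{(x,\bar A)\mid x\in\Sigma,\ x\preceq y\text{ for some }y\text{ with }(y,A)\in W_k\}$$

is a simulation. Let $(x,\bar A)\in S$ with witness $y$, and choose $z\in A$ with $y\preceq_{k+1}z$. Since $x\preceq_0z$, the pair $(x,\bar A)$ is in the initial preorder.

Let $x\xrightarrow{a}x'$. There are transitions $y\xrightarrow{a}y'$ and $z\xrightarrow{a}z'$ with $x'\preceq y'\preceq_kz'$. Take $y''\in Y$ similar to $y'$. Then $x'\preceq y''$ and $(y'',P(z'))\in W_k$. So $\bar A\xrightarrow{a}\overline{P(z')}$ is a matching transition. ∎

### B.2 Proof of Theorem 3.5

The run returns $\mathcal S(G)$, which is therefore finite. Let $Y$ contain one state from each block of $P_{\rm sim}$ inside $D$. As $D$ is closed, $\mathrm{post}(Y)\subseteq[Y]$.

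The finite sets $M_m=\{(A,y)\in P\times Y\mid A\cap{\downarrow_m}y\ne\varnothing\}$ decrease with $m$. Choose $m$ with $M_m=M_{m+1}$. For each $(A,y)\in M_m$, fix $z_{A,y}\in A$ with $z_{A,y}\preceq_{m+1}y$.

Let $F$ consist of $F_0$ and the new states $(A,y)\in M_m$, with $\lambda(A,y)=A$. Add these transitions into the new states:

- $\bar A\xrightarrow{a}(A',y')$ whenever $A\Rightarrow_aA'$;
- $(A,y)\xrightarrow{a}(A',y')$ whenever $z_{A,y}$ has an $a$-successor in $A'$ and $y$ has an $a$-successor similar to $y'$.

**(i) $F$ is a decoy.** Condition (D1) is immediate, and the transitions leaving the states $\bar A$ give (D3). Those states also satisfy (D2).

For $(A,y)$ we use $z_{A,y}$ in (D2). If $z_{A,y}\xrightarrow{a}z'$, then $y$ has an $a$-successor $y''$ with $z'\preceq_my''$. Take $y'\in Y$ similar to $y''$. Then $(P(z'),y')$ belongs to $M_m$ and is an $a$-successor of $(A,y)$.

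By Lemma B.1 and soundness, it follows that

$$\mathcal S(G\oplus F)=\{\langle\hat B,\hat U\rangle\mid\langle B,U\rangle\in\mathcal S(G)\}.\tag{1}$$

**(ii) In $G\oplus F$, each state $(A,y)$ is simulated by $y$.** Relate $(A,y)$ to every $x\in\Sigma$ with $y\preceq x$. These pairs are in the initial preorder, since $z_{A,y}\preceq_0y\preceq_0x$. If $(A,y)\xrightarrow{a}(A',y')$, then $y$ has an $a$-successor similar to $y'$. Hence $x$ has an $a$-successor $x'$ with $y'\preceq x'$. So the relation is a simulation.

**(iii) In $G$, ${\downarrow_m}y={\downarrow}y$ for all $y\in Y$.** Let $x\preceq_my$. Then $u=(P(x),y)$ is a state of $F$. By (ii) it is simulated by $y$, and hence by a reachable state. By (1), some $\langle B,U\rangle\in\mathcal S(G)$ has $u\in\hat B$ and $y\in\hat U$. Thus $x\in B$ and $y\in U={\uparrow}x$.

**(iv) In $G$, ${\uparrow_k}y={\uparrow}y$ for all $y\in Y$, with $k$ from Lemma B.2.** By (1), the principal of $y$ in $G\oplus F$ is the lift of its principal $U$ in $G$. If $y\preceq_kz$, then $\overline{P(z)}\in\hat U$, and so $z\in U$.

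Similar states have the same sets ${\uparrow_j}$ and ${\downarrow_j}$ at every level $j$. So (iii) and (iv) extend to all of $D$, and $d\le\max(k,m)$. ∎

### B.3 Proof of Theorem 3.7

Let $|L|=\ell$. Each state has a color in $\{0,\dots,N\}$, and $R_i$ relates states of equal color. The only state of color 0 is a deadlock $\bot$. The states of color $c\ge1$ are $s_c$ and the states $g^{c,a}_j$, $f^{c,a}_j$ for $a\in L$ and $1\le j\le d$.

Put $g^{c,a}_0=s_c$, $f^{c,a}_0=\bot$ and $I=\{s_1,\dots,s_N\}$. Each $s_c$ has a self-loop for every label. The other transitions are, for $1\le j\le d$:

- $g^{c,a}_j\xrightarrow{a}g^{c,a}_{j-1}$;
- from both $g^{c,a}_j$ and $f^{c,a}_j$, an $a$-transition to $f^{c,a}_{j-1}$;
- from both, $a$-transitions to $g^{c',a}_m$ and $f^{c',a}_m$, for all $c'\in\{1,\dots,N\}\smallsetminus\{c\}$ and $0\le m<j$;
- from both, an $e$-transition to $s_c$ for every label $e\ne a$.

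**(i) The parameters are as claimed.** The states $g^{c,a}_j$ and $f^{c,a}_j$, for $j\ge1$, reach $\bot$ in $j\le d$ steps. Hence ${\downarrow_d}s_c={\downarrow}s_c=\{s_c\}$. So $D=I$, and there are $N$ reachable principals.

By induction on $j$, we have $s_c\preceq g^{c,a}_j$. No $a$-successor of $f^{c,a}_j$ other than $f^{c,a}_{j-1}$ has color $c$. So, again by induction, $s_c\preceq_kf^{c,a}_j$ iff $k<j$. The depth is therefore exactly $d$.

Say that a region *separates* $(c,a,j)$ if it contains exactly one of $g^{c,a}_j$ and $f^{c,a}_j$. At any point of a run, let $h(c,a)$ be the largest $j\ge1$ such that some region obtained so far separates $(c,a,j)$, or 0 if there is none. Initially every $h(c,a)$ is 0. At the end every $h(c,a)$ is $d$, because ${\uparrow}s_c$ separates $(c,a,d)$.

**(ii) Only predecessor operations can increase $h$.** A Boolean combination separates a triple only if one of its operands does.

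For $j\ge1$, all transitions into $g^{c,a}_j$ and $f^{c,a}_j$ have label $a$. If $j=d$, these two states have the same predecessors. If $j<d$, the only difference is that $f^{c,a}_j$ has the extra predecessor $f^{c,a}_{j+1}$, while $g^{c,a}_{j+1}$ precedes both. So $\mathrm{post}_e(r)$ separates $(c,a,j)$ only if $j<d$ and $r$ separates $(c,a,j+1)$.

**(iii) A predecessor operation increases $\sum_{c,a}h(c,a)$ by at most 1.** Suppose $\mathrm{pre}_e(r)$ separates $(c,a,j)$ with $j\ge1$. The outgoing transitions of the two states differ only in $g^{c,a}_j\xrightarrow{a}g^{c,a}_{j-1}$. Hence $e=a$, the region $r$ contains $g^{c,a}_{j-1}$, and $r$ contains no $a$-successor of $f^{c,a}_j$. In particular $f^{c,a}_{j-1}\notin r$, so $j\le h(c,a)+1$ held before the operation.

Suppose the same region also separates $(c',a,j')$, with $c'\ne c$ and $j'\ge1$. By symmetry assume $j'\le j$. Then $r$ contains $g^{c',a}_{j'-1}$, which is an $a$-successor of $f^{c,a}_j$. This is a contradiction.

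The sum grows from 0 to $\ell Nd$, so at least $\ell Nd$ predecessor operations occur. ∎

## C Proofs for the Algorithms

**Lemma C.1.** *Every call of Add and every execution of line 4 of Algorithm 1 terminates and preserves Inv1 and Inv2.*

*Proof.* Each call $\mathit{Add}(s,j)$ has $s$ reachable and outside $K_j$. We use induction on $j$, the case $j=0$ being immediate.

Let $j>0$. The recursive calls change only levels below $j$. Each call at line 10 adds a new class of $\preceq_{j-1}$ to $K_{j-1}$, so that loop ends. At this point $\{s\}\cup\mathrm{post}(s)\subseteq[\sigma_{j-1}]_{j-1}$. Hence $t$ exists, with $U_{j-1}(t)={\uparrow_{j-1}}s$ and $V_{j-1}(t)={\downarrow_{j-1}}s$. Lemma 2.1 gives $U={\uparrow_j}s$ and $V={\downarrow_j}s$. Since $s$ is still outside $K_j$, line 16 preserves both invariants.

Line 4 ends because $\preceq_k$ has finitely many classes. ∎

**Lemma C.2.** *If the test at line 5 succeeds, the argument of Refine at line 6 is $D$.*

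*Proof.* Write $\sigma=\sigma_k$. We have $I\cup\mathrm{post}(\sigma)\subseteq[\sigma]_k$. Every $s\in\sigma$ is settled, which means ${\uparrow_k}s={\uparrow_{k-1}}s$ and ${\downarrow_k}s={\downarrow_{k-1}}s$. Consider

$$S=\{(x,y)\mid x\preceq_ks\preceq_ky\text{ for some }s\in\sigma\}\subseteq R_i.$$

Let $x\preceq_ks\preceq_ky$ with $s\in\sigma$, and let $x\xrightarrow{a}x'$. There are transitions $s\xrightarrow{a}s'$ and $y\xrightarrow{a}y'$ with $x'\preceq_{k-1}s'\preceq_{k-1}y'$. Choose $t\in\sigma$ with $s'\in[t]_k$. Then $x'\preceq_{k-1}t\preceq_{k-1}y'$. As $t$ is settled, $x'\preceq_kt\preceq_ky'$. Thus $S$ is a simulation.

Taking $y=s$ in the definition of $S$ gives ${\downarrow_k}s={\downarrow}s$. So the argument of *Refine* is ${\downarrow}\sigma$, and it contains $I\cup\mathrm{post}(\sigma)$.

The set ${\downarrow}\sigma$ is closed: a successor of a state $x\preceq s\in\sigma$ is simulated by a state of $\mathrm{post}(s)\subseteq{\downarrow}\sigma$. Hence ${\downarrow}\sigma$ contains $\mathrm{post}^*(I)$, and therefore $D$. The reverse inclusion follows from $\sigma\subseteq\mathrm{post}^*(I)$. ∎

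**Lemma C.3.** *Let $X$ be a closed region.*

- (a) *After $j$ rounds of $\mathit{Refine}(X)$, we have $\Pi=\{\langle[x]_j\cap X,{\uparrow_j}x\rangle\mid x\in X\}$.*
- (b) *If it returns, its result is $\{\langle[x]\cap X,{\uparrow}x\rangle\mid x\in X\}$.*
- (c) *If ${\uparrow_k}x={\uparrow}x$ for all $x\in X$, it returns within $k+1$ rounds.*

*Proof.* (a) The claim holds for $j=0$. Assume it for $j$. After the next round, the pair whose first component contains $x$ has second component

$${\uparrow_j}x\cap\bigcap\{E\in\mathit{Spl}\mid x\in E\}.$$

By Lemma 2.1 with $Z=X$, this is ${\uparrow_{j+1}}x$. So states in the same first component are $\preceq_{j+1}$-equivalent.

Two states in different first components were either already inequivalent at level $j$, or were split by some $E$. In the second case, say $x\in E$ and $x'\notin E$. Then ${\uparrow_{j+1}}x\subseteq E$ gives $x\not\preceq_{j+1}x'$.

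(b) If round $j+1$ changes nothing, then ${\uparrow_{j+1}}x={\uparrow_j}x$ for all $x\in X$. As $X$ is closed, $\{(x,y)\mid x\in X,\ x\preceq_jy\}$ is a simulation. Hence ${\uparrow_j}x={\uparrow}x$ and $[x]_j\cap X=[x]\cap X$ for all $x\in X$.

(c) By (a), $\Pi$ is the same after rounds $k$ and $k+1$. ∎

**Proof of Theorem 4.1.** Combine Lemmas C.2 and C.3(b), noting that $[x]\subseteq D$ for $x\in D$. ∎

**Proof of Theorem 4.2.** If $d=\infty$, no run terminates, by Theorems 4.1 and 3.5.

Let $d<\infty$. All samples lie in $D$, so every sample of level $d+1$ is settled. By Lemma C.1, *Search* ends with $k\le d+1$. By Lemma C.3(c), $\mathit{Refine}(D)$ takes at most $d+1$ rounds.

Similar states are equivalent at every level, so Inv1 gives $|\sigma_j|\le n$. Likewise, Lemma C.3(a) gives $|\Pi|\le N$ after each round. The same bound holds during a round, since $|\Pi|$ never decreases.

The predecessor operations are as follows.

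- The stored regions $\mathrm{pre}_a(U_j(z))$, for $0\le j\le d$, cost at most $|L|n(d+1)$.
- Line 14, at levels $1,\dots,d+1$, costs at most $|L|n(d+1)$.
- Line 19 costs at most $|L|N(d+1)$.

It remains to count all operations. A call of *Add* at level 0 costs $O(p)$, because $R_i^{-1}(s)$ is the union of the blocks $B$ with $s\in R_i(B)$. Any other call costs $O(|L|n)$, excluding its recursive calls. Evaluating the guard of line 4 costs $O(n^2)$ per level. Line 17 costs $O(p)$.

A round of *Refine* costs $O(|L|N^2)$. This includes the test at line 22, since line 21 changes a pair iff $B\cap E\ne\varnothing$ and $U\not\subseteq E$. The total is $O(pN+|L|N^2(d+1))$. ∎

**Proof of Proposition 4.3.** Write $R(x)$ for the candidate principal of the block of $x$. A refinement step only intersects sets $R(x)$ with $\mathrm{pre}_a(R(x'))$ for transitions $x\xrightarrow{a}x'$. So ${\uparrow}x\subseteq R(x)\subseteq R_i(x)$ is invariant.

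(a) At termination, let $H=\{x\mid R(x)\cap\sigma\ne\varnothing\}$. Let $x\in H$ and $x\xrightarrow{a}x'$. No refinement step is enabled, so $R(x)\subseteq\mathrm{pre}_a(R(x'))$. Thus $R(x')$ meets $\mathrm{post}(\sigma)$. No search step is enabled, so $x'\in H$.

Hence $H$ is closed, and $\{(x,y)\mid x\in H,\ y\in R(x)\}$ is a simulation. It follows that $R(x)={\uparrow}x$ on $H$, and that $H\subseteq D$.

Since $x\in R(x)$ and no search step is enabled, $I\subseteq H$. So $H$ contains all reachable states. If $x\preceq s$ with $s$ reachable, then $R(x)\supseteq{\uparrow}s=R(s)$, which meets $\sigma$. Therefore $H=D$.

Keeping the blocks inside $H$, and merging those with equal principals, thus yields $\mathcal S(G)$. Any finite starting set $\sigma$ can be obtained by picks along paths from $I$. So GMR is a sound symbolic algorithm for Problem 3.1, and Theorems 3.5 and 4.2 apply.

(b) Start with $\sigma=\varnothing$. A search step gives $\sigma=\{0\}$. The step $\langle a,\Sigma,\Sigma\rangle$ creates the block $B=\Sigma\smallsetminus\{\bot\}$ with principal $B$. The step $\langle b,B,B\rangle$ splits off $\{u_0\}$ with principal $\{u_0\}$. Then, for $m=0,1,\dots$, the step $\langle a,B\smallsetminus\{u_0,\dots,u_m\},\{u_m\}\rangle$ is enabled. It splits off $\{u_{m+1}\}$ with principal $\{u_{m+1}\}$.

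(c) Take a state $s$, and a state $x_w$ for each word $w\in\{a,b\}^*$ with $|w|<d$. Let $I=\{s\}$ and $R_i=\Sigma\times\Sigma$. The transitions are

$$s\xrightarrow{a}s,\quad s\xrightarrow{b}s,\quad x_\varepsilon\xrightarrow{c}s,\quad x_{ew}\xrightarrow{e}x_w\quad(e\in\{a,b\}).$$

We have ${\uparrow_1}s=\{s\}$, and $x_w\preceq_ks$ iff $k\le|w|$. So $D=\{s\}$ and the depth is $d$.

During an execution of GMR, each $w$ satisfies $s\in R(x_w)$ or $R(x_w)=\{x_w\}$. Indeed, $R(x_\varepsilon)$ can only be intersected with $\{x_\varepsilon\}$. The set $R(x_{ew})$ can only be intersected with $\mathrm{pre}_e(R(x_w))$, which inductively either contains $s$ or equals $\{x_{ew}\}$.

At termination $H=\{s\}$, by the proof of (a). So $\sigma=\{s\}$ and $R(x_w)=\{x_w\}$ for all $w$. The partition then has $2^d$ blocks. It starts with one block, and each refinement step adds at most one. The bound for Algorithm 1 is Theorem 4.2. ∎

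**Proof of Theorem 5.2.** In every iteration $T\subseteq\mathrm{post}^*(I)\subseteq J$, and $J$ is closed. By Lemma C.3(b), the returned set is $\{{\uparrow}x\mid x\in J\}$. Line 7 ensures that each member is the principal of a reachable state. This proves soundness.

Now fix a terminating run of a sound extended algorithm for Problem 5.1, with cells $P$ and cell graph $F_0$. By Lemma B.1, the lifts of its output regions are the correct output for $G\oplus F_0$.

Since the output is finite, there are finitely many reachable blocks. Let $Y$ contain one reachable state from each, so that $\mathrm{post}(Y)\subseteq[Y]$. Let $J^*$ be the union of the cells $A$ for which $\bar A$ is reachable in $G\oplus F_0$. The set $J^*$ is closed and contains $I$.

**(i) $J^*\subseteq[Y]$.** Let $z\in A\subseteq J^*$, with $A$ a cell. The principal of $\bar A$ is $\hat U$, where $U$ is the principal in $G$ of some $y\in Y$. From $\bar A\in\hat U$ we get $y\preceq z$. From $y\in\hat U$ we get $\bar A\preceq y$. Moreover $z\preceq\bar A$, because $\{(x,\overline{P(x)})\mid x\in\Sigma\}$ is a simulation. So $z$ is similar to $y$.

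**(ii) For some $k$, ${\uparrow_k}x={\uparrow}x$ for all $x\in J^*$.** Take $k$ from Lemma B.2, and let $y\in Y$. The principal of $y$ in $G\oplus F_0$ is a lifted output region $\hat U$, and $U=\hat U\cap\Sigma$ is its principal in $G$. If $y\preceq_kz$, then $\overline{P(z)}\in\hat U$, and so $z\in U$. By (i), the equality extends from $Y$ to $J^*$.

**(iii) From some iteration on, $J\subseteq J^*$.** The operators $\mathrm{pre}_a$ and $\mathrm{post}_a$ distribute over unions. By induction along the fixed run, each of its regions is therefore eventually a union of blocks of $Q$. The same then holds for the cells and for $J^*$. Minimality of $J$ gives the claim.

Take an iteration $j>k$ late enough that (iii) holds and $Y\subseteq T$. By (ii) and Lemma C.3(c), $\mathit{Refine}(J)$ returns within $j$ rounds. By (i), each first component of its result is $[y]\cap J$ for some $y\in Y$, and this set contains $y\in T$. So the test at line 7 succeeds. ∎
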